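# Stochastic Best Responses Can Make Neural XDO Exponentially Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

Extensive-Form Double Oracle (XDO) solves a two-player zero-sum game in a number of iterations linear in its size. Its neural version, NXDO, admits stochastic best responses and was expected to keep this guarantee when they are accurate. We show that accuracy is not enough. There are games with $N$ histories, payoffs in $[-1,1]$, and at most one move per player in which NXDO, started from uniform policies, needs $2^{\Omega(N)}$ iterations to reach a $1/3$-Nash equilibrium. This holds for every exact meta-solver. The oracle may be the exact best response that is uniform over ties, or a softmax at any temperature below an inverse polynomial in $N$. We also determine the worst case for games of bounded depth when exact best responses mix at most $\sigma\ge2$ actions per infostate. It is $(2N/\sigma)^{\Theta(\sigma)}$ at accuracy $1/3$ for all $\sigma\le N$, and $\Theta(N^\sigma)$ for each fixed $\sigma$ at sufficiently small constant accuracy. Adding one pure policy sampled from each best response restores a linear bound in expectation.

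## 1 Introduction

Double oracle methods solve a zero-sum game by repeatedly adding best responses to a population of policies. XDO, due to McAleer, Lanier, Wang, Baldi, and Fox [1], lets a player switch between population members at every information state (infostate). Its members are pure, so every iteration but the last makes a new action available. The number of iterations is therefore linear in the size of the game.

The same paper introduces NXDO for reinforcement learning oracles, whose policies may be stochastic. A player chooses a population member at each infostate, and that member draws the action. McAleer et al. state that NXDO retains the convergence properties of XDO if its oracle and restricted-game solver are sufficiently accurate [1, Section 5].

However, a stochastic policy makes only a mixture available, and a few actions have many mixtures. We show that NXDO can be forced through exponentially many of them. In one part of our game, each new mixture advances a counter stored in the opponent's policy. In another part, an error-correcting code converts each counter value into a new way to exploit that policy by a constant amount.

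The main results concern games with $N$ histories and payoffs in $[-1,1]$:

- **An exponential lower bound.** From uniform initial policies, NXDO with low-temperature softmax best responses can take $2^{\Omega(N)}$ iterations to reach a $1/3$-Nash equilibrium, whichever exact restricted equilibria it selects.
- **Matching bounds for every support size.** At bounded depth, with exact best responses that mix at most $\sigma$ actions, the worst case at accuracy $1/3$ is $(2N/\sigma)^{\Theta(\sigma)}$ for $2\le\sigma\le N$. For fixed $\sigma$ and small constant accuracy it is $\Theta(N^\sigma)$. Mixing two actions already makes the linear bound quadratic.

## 2 Background

### 2.1 Extensive-Form Games

We consider finite two-player zero-sum game trees with perfect recall and payoffs in $[-1,1]$. Payoffs are stated for player 1, who maximizes. The number of **histories** (nodes) is $N$. The number of pairs $(s,a)$ of an infostate and a legal action is at most $N$. The **depth** $H$ is the largest number of moves made by one player in a play. We write $[k]=\{1,\dots,k\}$.

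A **policy** $\pi$ assigns an action distribution $\pi(s)$ to each of a player's infostates. It has **width** at most $\sigma$ if each of these distributions is supported on at most $\sigma$ actions. An **$\epsilon$-best response ($\epsilon$-BR)** is a policy whose payoff against a given opponent policy is within $\epsilon$ of optimal. An **$\epsilon$-Nash equilibrium ($\epsilon$-NE)** is a pair of policies that are $\epsilon$-BRs to each other.

In a game of depth one, fix the opponent's policy. Let $Q(s,a)$ be the acting player's expected payoff conditional on reaching $s$ and playing $a$. The **softmax BR** at temperature $\tau>0$ is
$$\pi(s,a)\propto\exp(Q(s,a)/\tau).$$
For $\tau=0$ it is uniform over the maximizing actions. At unreached infostates it is uniform. This is the usual entropy-regularized response. It is a $(\tau\ln N)$-BR, and in particular an exact BR when $\tau=0$.

### 2.2 Neural Extensive-Form Double Oracle (NXDO)

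NXDO keeps a population $\Pi_i$ for each player $i$. In its **restricted game**, player $i$ may use at each infostate $s$ any distribution in
$$\operatorname{conv}\{\pi(s):\pi\in\Pi_i\}.$$
This is the game defined by equations (2) and (3) of [1]. Each iteration has three steps:

1. A **meta-solver** returns an $\epsilon_2$-NE of the restricted game, called the **meta-NE**.
2. An **oracle** returns an $\epsilon_1$-BR to the meta-NE for each player.
3. These responses are added to the populations.

The meta-solver or oracle is **exact** if its error is zero. With pure populations, the restricted game is that of XDO.

### 2.3 Error-Correcting Codes

We use one external result.

**Theorem 1 (Spielman [2]).** *There are constants $\delta,C_0>0$ with the following property. For every $n$, some Boolean circuit with at most $C_0n$ gates of fan-in two encodes $n$-bit messages so that the encodings of distinct messages differ in at least a $\delta$ fraction of positions.*

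## 3 Related Work

Double oracle [3] and Policy Space Response Oracles (PSRO) [4] mix population members only at the root. The closest lower bounds are those of Zhang and Sandholm [5] for this setting. Their zero-sum game tree has size $O(k)$ and forces $2^{k-1}$ iterations at accuracy below $2/k$, using adversarial initial policies, meta-NE, and BRs. Their bounds that hold for all tie-breaking rules concern stochastic games whose trees are exponentially large. Li and Huang [6] show that suitable full-support meta-solvers solve the tree example in at most $4k$ iterations.

These examples use pure BRs, for which mixing at every infostate is always linear in the tree size. Our bound applies to mixing at every infostate, holds at constant accuracy, and requires no adversarial choices during the run.

Tang et al. [7] derive an exponential sample complexity bound for a version of XDO that repeatedly halves its inner-loop tolerance. The number of distinct restricted games there remains linear. Stochastic population members are used in Self-Play PSRO [8], and maximum-entropy BRs are used by Liu et al. [9]. Dziwoki and Horčík [10] study perturbed oracles, which include sampling a pure action from a softmax. The repair in Section 5 is of this kind.

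In our games NXDO acts as a form of Kelley's cutting-plane method with averaged cuts. The classical exponential example for that method [11, Section 3.3.2] uses a non-polyhedral function and adversarial choices among minimizers. Here the function is a sum of maxima of only $O(N)$ affine functions in total.

The construction borrows three familiar ideas: counting with geometrically separated costs, as in Klee and Minty [12]; evaluating circuits by linear programs [13]; and grouping code positions to increase distance [14].

## 4 NXDO Hard Instance

Fix integers $k\ge1$ and $B\ge2$, and put $K=4k$. We define a game $G(k,B)$ and a variant $G'(k,B)$. The first keeps the meta-NE highly exploitable. The second minimizes the width of the BRs.

**Affine payoffs.** Player 2 has infostates $v=1,\dots,d$, called **variables**, each with actions 0 and 1. We describe her policy by $y\in[0,2]^d$, where $y_v$ is twice the probability of action 1. The uniform policy is $y=\mathbf 1$.

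For $g(y)=g_0+\sum_v g_v(y_v-1)$, define
$$\|g\|=|g_0|+\sum_v|g_v|=\max_{y\in[0,2]^d}|g(y)|.$$
If $\|g\|\le1$, we can give player 1 an action with expected payoff $g(y)$. After this action, chance selects $v$ with probability $|g_v|$, and player 2 moves knowing only $v$. The payoff is $\operatorname{sign}(g_v)$ if she plays 1 and its negative otherwise. With the remaining probability, the game ends with payoff $g_0/(1-\sum_v|g_v|)$. Every such payoff function is 1-Lipschitz in $\|\cdot\|_\infty$.

**Variables and gates.** We use the name of a variable also for its value. A variable is **false** if it is 0, and **true** if it lies in $[1/K,1]$. A **gate** is a variable $v$ with one or two earlier variables as inputs. It comes with the **gate constraint**
$$1-y_v-K\sum_{u\text{ input of }v}y_u\le0.$$
We identify a constraint with its left-hand side. If each input is true or false, the least nonnegative solution for $y_v$ is their NOR, in $\{0,1\}$. We declare gates by writing $v=\mathrm{NOR}(\cdot)$.

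The first two variables are $z$ and $\bar z=\mathrm{NOR}(z)$. Blocks $i=1,\dots,k$ follow. Block $i$ contains, in order:

1. Gates computing $w_{i,1}=x_{1,B}\vee\dots\vee x_{i-1,B}$. Explicitly, $w_{1,1}=\mathrm{NOR}(\bar z)$ and $w_{i,1}=\mathrm{NOR}(\mathrm{NOR}(w_{i-1,1},x_{i-1,B}))$.
2. A flag $f_i$, also written $x_{i,B+1}$, and the gate $\bar f_i=\mathrm{NOR}(f_i)$.
3. The gates $x_{i,1},w_{i,2},x_{i,2},\dots,w_{i,B},x_{i,B}$, where $x_{i,b}=\mathrm{NOR}(\bar f_i)$ and $w_{i,b}=\mathrm{NOR}(x_{i,b-1})$.

Only $z$ and the flags are not gates. Gate constraints are lower bounds, so $x_{i,b}$ must be true when $f_i$ is, but other constraints may raise it earlier.

**Counter states.** A **state** is a string $t=(t_1,\dots,t_\ell)$ over $[B+1]$ with $1\le\ell\le k$, in which $t_1\le B$ and only the last entry may equal $B+1$. Its **register** $\bar t\in[B+2]^k$ is obtained by appending $B+2$ if $t_\ell\le B$ and $\ell<k$, and then padding with 1s.

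Distinct states have distinct registers, and we order states lexicographically by register. There are at least $B^k$ states. State $t$ is stored by making
$$x_{i,b}\text{ true if }b<\bar t_i,\text{ and false otherwise}\qquad(i\in[k],\ b\in[B+1]).\tag{1}$$

In $G$, the last variables are the gates of an **encoder** circuit with inputs $x_{i,b}$. It has $kB^{O(1)}$ gates, of which $m\ge2k$ are outputs. The set $S(t)$ of true outputs at state $t$ satisfies
$$|S(t)|=k,\qquad |S(t)\cap S(r)|\le k/4\quad\text{for }r\ne t.\tag{2}$$
Lemma 1 constructs this circuit. The game $G'$ has no encoder.

**Rows.** For $b\in[B]$, define **pushes** and **tags** by
$$\begin{aligned}
P_{i,b}&=2\bar z-1-Kw_{i,b}-Kx_{i,b}&&(1\le i\le k),\\
T^c_{i,b}&=2\bar z-1-Kw_{i,b}-K^2x_{i,b}-Kw_{c,1}-Kf_c&&(1\le i<c\le k).
\end{aligned}$$
Their **levels** are $i$ and $c$, respectively. The **rows** of $G$ are all pushes and the tags $T^{i+1}_{i,b}$. The rows of $G'$ are all pushes and all tags, each multiplied by its level.

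Every row or gate constraint $g$ has a **decoy**
$$g^-(y)=-\|g\|-2\sum_v|g_v|(2-y_v).$$
On $[0,2]^d$ we have $g^-\le-1$, $g+g^-\le0$, and $\|g^-\|\le5\|g\|$. Decoys serve only to control the effect of the uniform initial policy.

Let $W=5\max\|g\|$, taken over rows and gate constraints, so that $20\le W=O(k^3)$. Let $L$ be the number of gates, and put $\rho=1/(8LW)$.

**The game.** Chance selects one of the following infostates of player 1, who observes it and chooses an action.

| Infostate | Probability | Payoffs of its actions |
|---|---|---|
| Fee | $1/12$ | one action, $\sum_v\rho^vy_v$ |
| Check, one per gate constraint $g$ | $1/(12L)$ | pass $0$; challenge $g/W$; decoy $g^-/W$ |
| Clock | $1/12$ | pass $0$; $g/W$ and $g^-/W$ for each row $g$ |
| Prize | $3/4$ | claim $y_o-1$ for each output $o$; stop $\frac34z-\frac12$; bait $-\frac12\bar z$; two decoys $\frac12\bar z-1$ |

In $G'$ the prize instead has a single action, with payoff 0. Both games have depth one.

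**An example.** The fee leads player 2 to satisfy each constraint by raising its last, cheapest variable. For $k=B=2$, the counter in $G$ begins as follows.

| Register | Rows mixed by the BR | Variable raised next |
|---|---|---|
| $(1,1)$ | $P_{1,1},\ T^2_{1,1},\ P_{2,1}$ | $x_{2,1}$ |
| $(1,2)$ | $P_{1,1},\ T^2_{1,1},\ P_{2,2}$ | $x_{2,2}$ |
| $(1,3)$ | $P_{1,1},\ T^2_{1,1}$ | $f_2$ |
| $(1,4)$ | $P_{1,1}$ | $x_{1,1}$ |

Once $x_{1,1}$ is true, the tag is so negative that the first three mixtures become harmless. Player 2 resets block 2, and the register becomes $(2,1)$. Player 1 must now find $P_{2,1}$ again, because the population offers it only together with an outdated tag.

### 4.1 Theoretical Considerations

Throughout, $C$ is a sufficiently large absolute constant. Appendix A gives all proofs.

**Proposition 1.** *The game $G(k,B)$ has $N\le kB^C$ histories. Start NXDO with only the uniform policy in each population. Use any exact meta-solver and the softmax BR at a fixed temperature $\tau\in[0,N^{-C}]$. Then none of the first $B^k$ meta-NE is a $1/3$-NE of the full game. If $\tau=0$, the BRs in these iterations have width at most $2k$.*

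Taking $B=2$ gives $2^{\Omega(N)}$ iterations. XDO with pure exact BRs solves the same game exactly in $O(N)$ iterations [1, Proposition 3].

**Proposition 2.** *For $k\ge2$, the game $G'(k,B)$ has $N\le Ck^2B$ histories. If NXDO is run as in Proposition 1, none of the first $B^k$ meta-NE is a $1/(Ck^3)$-NE. If $\tau=0$, the BRs in these iterations have width at most $k$.*

**Matching upper bounds.** The next bound holds for all games and initial populations.

**Proposition 3.** *Suppose the meta-solver has error $\epsilon_2$ and the oracle returns $\epsilon_1$-BRs of width at most $\sigma\le N$. For every $\gamma\in(0,1]$, the meta-NE is an $(\epsilon_1+\epsilon_2+\gamma)$-NE in all but at most*
$$\left(\frac{30HN}{\gamma\sigma}\right)^{\sigma}$$
*iterations.*

Fix a depth bound $H\ge1$. Let $J_\epsilon(N,\sigma)$ be the largest number of NXDO iterations that can precede the first $\epsilon$-NE. The maximum ranges over games with at most $N$ histories and depth at most $H$, initial populations, exact meta-solvers, and exact oracles of width at most $\sigma$.

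**Proposition 4.** *For all sufficiently large $N$, uniformly in $2\le\sigma\le N$,*
$$\ln J_{1/3}(N,\sigma)=\Theta\big(\sigma\ln(2N/\sigma)\big).$$
*For fixed $\sigma\ge2$ and fixed $0<\epsilon\le1/(C\sigma^3)$, we have $J_\epsilon(N,\sigma)=\Theta(N^\sigma)$.*

**Accuracy of the meta-solver.** An exact equilibrium is a valid output at every tolerance, so no bound on $\epsilon_2$ alone restores a polynomial guarantee. For $\tau>0$, our proof also covers every meta-solver with error at most $\tau\rho^d/768$. This tolerance, like the smallest chance probabilities, is exponentially small. We do not claim that a particular coarse solver follows the same run.

## 5 NXDO with Sampled Policies

The slowdown has a simple remedy. After computing each BR, draw one action from it independently at every infostate, and also add the resulting pure policy to the population. This needs no further oracle calls.

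**Proposition 5.** *With this modification, in every game and for BRs of any width, the expected number of iterations whose meta-NE is not a $(2\epsilon_1+\epsilon_2)$-NE is at most $2N$.*

## 6 Conclusion

The linear guarantee of XDO depends on the purity of its best responses. At bounded depth and small constant accuracy, each further action that an exact oracle may mix raises the worst-case exponent by one. With unrestricted mixing, the worst case is exponential. Our softmax lower bound requires an inverse-polynomial temperature, and we leave open what happens at a small constant temperature.

## References

[1] S. McAleer, J. Lanier, K. A. Wang, P. Baldi, and R. Fox. XDO: A double oracle algorithm for extensive-form games. *NeurIPS*, 2021.

[2] D. A. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Transactions on Information Theory*, 42(6), 1996.

[3] H. B. McMahan, G. J. Gordon, and A. Blum. Planning in the presence of cost functions controlled by an adversary. *ICML*, 2003.

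[4] M. Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. *NeurIPS*, 2017.

[5] B. H. Zhang and T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797, 2024.

[6] B. Li and L. Huang. Interior meta-solvers break an exponential double oracle barrier. arXiv:2612.39194, 2026.

[7] X. Tang, C. Wang, C. Ma, I. Bogunovic, S. McAleer, and Y. Yang. Sample-efficient regret-minimizing double oracle in extensive-form games. arXiv:2411.00954, 2024.

[8] S. McAleer, J. B. Lanier, K. Wang, P. Baldi, R. Fox, and T. Sandholm. Self-play PSRO: Toward optimal populations in two-player zero-sum games. arXiv:2207.06541, 2022.

[9] S. Liu et al. Neural population learning beyond symmetric zero-sum games. arXiv:2401.05133, 2024.

[10] A. Dziwoki and R. Horčík. Perturbing best responses in zero-sum games. arXiv:2511.12523, 2025.

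[11] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] V. Klee and G. J. Minty. How good is the simplex algorithm? *Inequalities III*, 1972.

[13] D. Dobkin, R. J. Lipton, and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 8(2), 1979.

[14] N. Alon, J. Bruck, J. Naor, M. Naor, and R. M. Roth. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. *IEEE Transactions on Information Theory*, 38(2), 1992.

## A Proofs

### A.1 The Encoder

**Lemma 1.** *There is a NOR circuit with $kB^{O(1)}$ gates and $m\ge2k$ outputs that satisfies (2).*

*Proof.* From the inputs (1), compute the register entries in binary using $O(kB\log B)$ gates. Encode the resulting $O(k\log B)$ bits by Theorem 1.

Choose $k$ lists of $D=\lceil20\ln B/\delta\rceil$ code positions each, all uniformly and independently. The encodings of two distinct registers agree on a given list with probability at most $(1-\delta)^D\le B^{-20}$. They agree on more than $k/4$ lists with probability at most $2^kB^{-5k}\le B^{-4k}$. There are fewer than $(B+2)^{2k}\le B^{4k}$ pairs of registers, so some choice of lists works for all pairs.

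For each list and each $D$-bit pattern, add an output that tests whether the list shows that pattern. Exactly one output per list is true, so (2) holds. There are $m=k2^D=kB^{O(1)}$ outputs, each needing $O(D)$ gates. Conversion to NOR gates costs a constant factor. ∎

### A.2 The Counter

We say that $y$ **represents** $t$ if $z=0$, condition (1) holds, and every gate other than the $x_{i,b}$ equals the NOR of its inputs, in $\{0,1\}$. Then $y\in[0,1]^d$ and $\bar z=1$.

**Lemma 2.** *Let $y$ represent a state $t$ of length $\ell$. The set $R(t)$ of rows with the largest value at $y$ depends only on $t$. This value exceeds zero, and the value of every other row, by at least 1. Moreover:*

1. *Up to level multipliers, each row in $R(t)$ is $P_{i,t_i}$ with $i\le\ell$ and $t_i\le B$, or $T^c_{i,t_i}$ with $i<c\le\ell$.*
2. *For every $i<\ell$, the set $R(t)$ contains a tag $T^c_{i,t_i}$.*
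3. *The last variable occurring in $R(t)$ is $x_{\ell,t_\ell}$. Before multipliers, its coefficient is $-K$ in each of these rows that contains it.*
4. *The size of $R(t)$ is at most $2k-1$ in $G$, and at most $k$ in $G'$.*

*Proof.* Call a push or tag *live* if all its variables except $\bar z$ are false. Before multipliers, live rows have value 1 and all others have value at most 0.

For $i\le\ell$, both $w_{i,1}$ and $f_i$ are false. For such $i$ and $b\in[B]$, the variables $w_{i,b}$ and $x_{i,b}$ are both false exactly when $b=t_i$.

For $i>\ell$ there are two cases. If $\bar t_i=B+2$, then $f_i$ and all $x_{i,b}$ are true. Otherwise $\bar t_i=1$ and an earlier entry exceeds $B$, so all $w_{i,b}$ are true.

The live pushes and tags are therefore exactly those listed in item 1. In $G$, the set $R(t)$ consists of all its live rows. In $G'$, it consists of the live rows of level $\ell$. These are $T^\ell_{i,t_i}$ for $i<\ell$, together with $P_{\ell,t_\ell}$ if $t_\ell\le B$. This set is nonempty because $t_1\le B$. The gap and items 1, 2, and 4 follow.

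If $t_\ell\le B$, the last variable is $x_{\ell,t_\ell}$, and it occurs only in $P_{\ell,t_\ell}$. Otherwise it is $f_\ell$, which occurs in the tags of level $\ell$. This proves item 3. ∎

A **cut of $t$** is a weighted average of all rows in $R(t)$, with any two weights within a factor of 2. Each weight is at least $1/(2|R(t)|)\ge1/K$.

The **owner** of a cut or gate constraint is its last variable. The owner's coefficient is at most $-1$, and every coefficient has absolute value at most $W$. Given a finite set of these constraints, define its **greedy solution** $\hat y$ one variable at a time. The value $\hat y_v$ is the least nonnegative number for which all constraints owned by $v$ are nonpositive.

**Lemma 3.** *Take all gate constraints and one cut of each state preceding $t$. Their greedy solution represents $t$.*

*Proof.* All rows in one cut have the same multiplier, so we may ignore multipliers.

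We use two facts about registers. First, an entry above $B$ is followed only by 1s. Second, a state $r$ has the largest register among all registers beginning with $r$. Consequently,
$$\text{a state }(\bar t_1,\dots,\bar t_{i-1},b)\text{ precedes }t\iff b<\bar t_i.\tag{3}$$

Proceed by induction along the variables. The variable $z$ owns no constraint. A gate other than an $x_{i,b}$ owns only its gate constraint. These variables therefore receive the required values.

Now consider $x_{i,b}$, with $b\in[B+1]$. Since $\bar z=1$, every constraint it owns is at most $1-x_{i,b}$, so its value is at most 1. The cuts it owns come from states $r$ preceding $t$ that have length $i$ and last entry $b$.

Suppose such an $r$ first differs from $\bar t$ at a position $p<i$. Then $r_p<\bar t_p$, so $x_{p,r_p}\ge1/K$. The cut gives weight at least $1/K$ to a tag $T^c_{p,r_p}$. Even at $x_{i,b}=0$, its value is at most
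$$1-\frac1K\cdot K^2\cdot\frac1K=0.$$
Thus only the cut of $r^*=(\bar t_1,\dots,\bar t_{i-1},b)$ can matter.

*Case $b\ge\bar t_i$.* By (3), there is no such cut. If $b\le B$, then $f_i$ is false, so the gate constraint also holds at zero. Hence $x_{i,b}=0$.

*Case $b<\bar t_i$.* If $b\le B$ and $f_i$ is true, the gate constraint gives $x_{i,b}=1$. Assume otherwise. Since $\bar t_i>1$, all earlier register entries are at most $B$. Thus $r^*$ is a state, and its cut is present by (3).

By Lemma 2, the variables in this cut other than $\bar z$ and its owner are among the following:

- $w_{p,\bar t_p}$, $x_{p,\bar t_p}$, and $f_p$ for $p<i$;
- $w_{p,1}$ for $p\le i$;
- $f_i$ and $w_{i,b}$, when $b\le B$.

All are false, by the induction hypothesis and the case assumption. The cut therefore equals $1-\alpha x_{i,b}$ with $1\le\alpha\le K$. This forces $x_{i,b}\ge1/K$. ∎

The next lemma shows that the fee makes the greedy solution strictly optimal.

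**Lemma 4.** *Let $\hat y$ be the greedy solution of a finite set of cuts and gate constraints. For $y\ge0$, let $V(y)$ be the maximum of zero and their values at $y$. Then*
$$\sum_v\rho^v(y_v-\hat y_v)+\frac{V(y)}{LW}\ \ge\ \frac{\rho^d}{2}\|y-\hat y\|_\infty.$$

*Proof.* Write $\Delta=y-\hat y$. If $\Delta_v<0$, then $\hat y_v>0$, so some constraint $h$ owned by $v$ has $h(\hat y)=0$. Hence
$$V(y)\ge h(y)-h(\hat y)\ge|\Delta_v|-W\sum_{u<v}|\Delta_u|.$$
Whatever the sign of $\Delta_v$, it follows that
$$\Delta_v\ge|\Delta_v|-2V(y)-2W\sum_{u<v}|\Delta_u|.$$
Multiply by $\rho^v$ and sum, using $\sum_{v>u}\rho^v\le2\rho^{u+1}$. This gives
$$\sum_v\rho^v\Delta_v\ge(1-4W\rho)\sum_v\rho^v|\Delta_v|-4\rho V(y).$$
The claim follows from $4W\rho\le1/2$ and $4\rho\le1/(LW)$. ∎

### A.3 Propositions 1 and 2

**Size and parameters.** The fee uses $O(d)$ histories, and every other action of player 1 uses $O(1)$. Thus $N\le kB^C$ in $G$ and $N\le Ck^2B$ in $G'$. Define
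$$\tau_0=\frac{1}{2W\ln(3072NW\rho^{-d})},\qquad \xi=\frac{\tau\rho^d}{768}.$$
Since $k,L,d\le N$ and $W=O(k^3)$, we have $\tau_0\ge N^{-C}$. We prove the propositions for all $\tau\le\tau_0$ and all meta-solvers of error at most $\xi$.

Note that $\tau<1/(2W)\le1/40$. For $\tau>0$, the inequality $\exp(-1/(2W\tau))\le2W\tau$ gives
$$2N\exp\Big(-\frac1{W\tau}\Big)\le4NW\tau\exp\Big(-\frac1{2W\tau_0}\Big)=\xi.\tag{4}$$
For $\tau=0$, all error terms below vanish.

**Player 2's first BR.** Group each row action or challenge with its decoy, and group the bait with its two decoys. Every other action of player 1 forms its own group. Within a group, the sum of the coefficients of any $y_v$ is at least one third of the sum of their absolute values.

The uniform policy gives equal probability to the actions in a group, and the fee ensures that every $v$ is reached. Conditional on reaching $v$, action 1 therefore pays player 1 at least $1/3$, and action 0 pays at most $-1/3$. By (4), player 2's first BR plays 1 with probability at most $\xi$ at every variable.

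She can mix this BR with the uniform policy separately at each variable. So from iteration 2 onward:

> (∗) Every point of $[0,1]^d$ is within $2\xi$, in $\|\cdot\|_\infty$, of a restricted policy of player 2.

**The induction.** Let $M$ be the number of states. For iterations $j\le M+2$, we specify a reference point $\hat y^j$ and target sets of actions.

| Iteration | $\hat y^j$ | Checks | Clock | Prize in $G$ |
|---|---|---|---|---|
| $1$ | $\mathbf 1$ | pass | pass | stop |
| $2$ | $\mathbf 0$ | challenge | pass | bait |
| $j\ge3$ | represents the $(j-2)$th state $t$ | no target | $R(t)$ | claims in $S(t)$ |

The points for $j\ge3$ are chosen below. At each reference point, the target actions at an infostate tie and beat every other action by at least $1/W$. This follows from Lemma 2 for $R(t)$, and by substitution for the other entries.

Let $y^j$ be player 2's meta-NE policy. We prove two claims by induction on $j$:

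- **(a)** $\|y^j-\hat y^j\|_\infty\le\tau/4$.
- **(b)** Player 1's BR gives each target set probability at least $1-\xi$. The probabilities of any two actions in that set are within a factor of 2.

Claim (a) implies (b), because moving from $\hat y^j$ to $y^j$ changes each payoff by at most $\tau/4$. For $\tau>0$, probability ratios within a target set are then at most $\exp(1/2)<2$. The probability outside the set is at most $N\exp(1/2-1/(W\tau))\le\xi$, by (4). For $\tau=0$, the BR is uniform on the target set.

Claim (a) holds for $j=1$. Let $j\ge2$, and assume both claims for earlier iterations.

*Trimming.* Condition each earlier BR of player 1 on its target set, at every infostate where it has one. By (b), this changes its payoff at that infostate by at most $2\xi$, for every $y$.

Let $F(y)$ be player 1's best restricted payoff against $y$. It is the chance-weighted sum, over his infostates, of the largest payoff of a population member. Define $\tilde F$ in the same way for the trimmed population. Then $|F-\tilde F|\le2\xi$, and $\tilde F$ is 1-Lipschitz.

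For $j=2$, take the empty set of constraints, whose greedy solution is $\mathbf 0$. For $j\ge3$, the trimmed population provides, divided by $W$, all gate constraints and one cut of each state preceding $t$. Let $\hat y^j$ be their greedy solution, which represents $t$ by Lemma 3. In both cases, abbreviate $\hat y^j$ to $\hat y$.

*Checks and clock.* The trimmed population contains pass at each of these infostates. Every member has nonpositive payoff there at $\hat y$:

- The uniform policy does, because $g+g^-\le0$.
- The constraints provided by the population hold at their greedy solution.
- At a check, a BR from iteration 3 or later mixes pass, a decoy, and a satisfied gate constraint.

These infostates thus contribute zero to $\tilde F(\hat y)$. At any $y$, they contribute at least $V(y)/(12LW)$ in total.

*Prize.* In $G'$ its contribution is constant. In $G$, the trimmed population contains stop, which pays at least $-1/2$ at every $y$. Every member pays at most $-1/2$ at $\hat y$:

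- Stop pays $-1/2$, since $z=0$.
- The bait is present only for $j\ge3$, when it pays $-1/2$.
- The BR from an earlier state $r$ gives each claim in $S(r)$ probability at most $2/k$. By (2), it pays at most $-1+(2/k)(k/4)=-1/2$.
- Under the uniform policy, the claims average at most $-1+k/m\le-1/2$. The other four actions also average at most $-1/2$.

The contribution of the prize is therefore minimized at $\hat y$.

*Locating the meta-NE.* Adding the fee and applying Lemma 4 yields
$$\tilde F(y)-\tilde F(\hat y)\ge\frac{\rho^d}{24}\|y-\hat y\|_\infty\qquad\text{for all }y\in[0,2]^d.\tag{5}$$
By (∗), choose a restricted policy $y'$ within $2\xi$ of $\hat y$. The meta-NE has error at most $\xi$, so $F(y^j)\le F(y')+2\xi$. Hence
$$\tilde F(y^j)\le\tilde F(y')+6\xi\le\tilde F(\hat y)+8\xi.$$
By (5), $\|y^j-\hat y\|_\infty\le192\xi\rho^{-d}=\tau/4$. This proves (a) and completes the induction.

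**Gains from deviating.** Let $2\le j\le M+2$. Suppose that at $\hat y^j$ some action beats every trimmed population member at its infostate by $\beta$. At $y^j$, it beats every actual member by at least $\beta-\tau/2-2\xi\ge\beta-\tau$.

At the prize in $G$ we can take $\beta=1/2$. Player 1 then gains at least $\frac34(\frac12-\frac1{40})>\frac13$ by deviating from the meta-NE.

In both games we can take $\beta=1/W$ at all checks when $j=2$, and at the clock when $j\ge3$. The gain is at least $\frac1{12}(\frac1W-\tau)>\frac1{24W}$.

In iteration 1 both policies are uniform. At each check, the uniform policy pays at most $-2/(3W)$, so player 1 gains at least $1/(18W)$ by passing. In $G$, player 2 can switch to $y=\mathbf 0$. By the grouping above, this increases the payoff at no infostate of player 1. At the prize it gains her
$$\frac34\cdot\frac{m+5/4}{m+4}\ge\frac38>\frac13.$$
Since $M\ge B^k$ and $W=O(k^3)$, both iteration bounds follow.

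**Width.** For $\tau=0$, player 1's BRs are supported on the targets, whose sizes are bounded by Lemma 2 and (2). At a check, the decoy is never optimal, so at most two actions are used. Player 2 has only two actions per infostate. The width is thus at most $2k$ in $G$ and at most $\max(k,2)$ in $G'$. ∎

### A.4 Proposition 3

Let $q=\lceil2H\sigma/\gamma\rceil$, and assign a distinct coordinate of $\mathbb Z^N$ to each pair $(s,a)$. The *signature* of a BR $\pi$ at $s$ has entries $\lfloor q\pi(s,a)\rfloor$ at the actions of $s$, and zeros elsewhere. It is nonzero, so it determines $s$.

A signature has at most $\sigma$ nonzero entries, with sum at most $q$. Since $(q+\sigma)/\sigma\le4H/\gamma$, the number of signatures is at most
$$\binom N\sigma\binom{q+\sigma}\sigma\le\Big(\frac{eN}\sigma\Big)^\sigma\Big(\frac{4eH}\gamma\Big)^\sigma\le\Big(\frac{30HN}{\gamma\sigma}\Big)^\sigma.$$
This also bounds the number of iterations in which a new signature appears.

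Consider any other iteration and either player's BR. At each infostate, replace its distribution by that of an earlier BR with the same signature. The result is a restricted policy.

Two distributions with the same signature share mass at least $1-\sigma/q$. We can therefore couple the two policies so that their plays differ with probability at most $H\sigma/q$. Their payoffs differ by at most $2H\sigma/q\le\gamma$.

The restricted policy gains at most $\epsilon_2$ over the meta-NE. So the BR gains at most $\epsilon_2+\gamma$, and no policy gains more than $\epsilon_1+\epsilon_2+\gamma$. ∎

### A.5 Proposition 4

Both upper bounds follow from Proposition 3 with $\epsilon_1=\epsilon_2=0$.

For the first lower bound, assume $N\ge2^C$ and take
$$k=\min\{\lfloor\sigma/2\rfloor,\lfloor N/2^C\rfloor\},\qquad B=\lfloor(N/k)^{1/C}\rfloor.$$
Then $k=\Theta(\sigma)$, $B\ge2$, and $\ln B\ge\ln(2N/\sigma)/(2C)$. Apply Proposition 1 with $\tau=0$.

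For the second, apply Proposition 2 with $\tau=0$, $k=\sigma$, and $B=\lfloor N/(C\sigma^2)\rfloor$.

In both cases, let the oracle return a pure BR whenever the zero-temperature softmax BR has width above $\sigma$. This gives an exact oracle of width at most $\sigma$ and does not affect the first $B^k$ iterations. ∎

### A.6 Proposition 5

Call an iteration *bad* if some player can gain more than $2\epsilon_1+\epsilon_2$ by deviating. Condition on the run up to the sampling step of a bad iteration, and fix such a player.

By perfect recall, no play visits an infostate twice, so the sampled pure policy has the same expected payoff as the BR. Its shortfall from the optimal response is nonnegative and has mean at most $\epsilon_1$. With probability at least $1/2$, this shortfall is at most $2\epsilon_1$.

In that event the sample gains more than $\epsilon_2$, so it is not a restricted policy. It must then use a pair $(s,a)$ that no earlier sample used. This can happen in at most $N$ iterations. Each bad iteration produces such a pair with conditional probability at least $1/2$, so the expected number of bad iterations is at most $2N$. ∎
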